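\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lmo}{LMO}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Accelerated Matching Pursuit without Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locatello et al.\ (2018) proved an $O(1/t^2)$ rate for matching pursuit and asked for an affine invariant version. We give one, and show that it can be reached with three function values per iteration and no gradient. Its constant is the square of a Gaussian width of the atom set. For any dictionary of $N$ unit atoms spanning $n$ dimensions, the worst-case constant of the earlier rate is $\Omega(n^2/\log N)$, while ours is $O(n\log N)$. We then prove that, for every symmetric compact atom set, our constant is the best possible for a gradient-free method up to powers of $\log n$. For finite dictionaries it is also optimal, up to powers of $\log N$, among all methods that add a bounded number of atoms per iteration, whatever they know about the objective.
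\end{abstract}

\section{Introduction}
We study the minimization of a smooth convex function over the span of a set of atoms,
\begin{equation}\label{eq:problem}
\min_{x\in\lin(\cA)} f(x)\,,
\end{equation}
where $\cA$ is compact and symmetric and $\lin(\cA)$ has finite dimension $n$. Matching pursuit (MP) \citep{mallat} approaches \eqref{eq:problem} by moving along the atom best aligned with the gradient. Random pursuit (RP) \citep{stich} moves along a sampled atom. For the signed coordinate vectors, these are steepest and randomized coordinate descent (CD).

\citet{locatello} analyzed both methods through the atomic norm and accelerated them to the rate $O(1/t^2)$. Their accelerated rates depend on a Euclidean structure, and they left an affine invariant rate as an open problem. Their results also leave open how the constant in front of $1/t^2$ should depend on $\cA$, and how much the gradient helps. Our contributions are the following:
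\begin{itemize}
\item We prove an affine invariant accelerated rate for MP and RP, governed by a width $\kappa$ of the atom set (Theorem~\ref{thm:main}). The RP version uses only function values.
\item For every dictionary of $N$ atoms we obtain the constant $44\,n\ln N$, with one pass over the dictionary per iteration (Theorem~\ref{thm:finite}). For unit atoms, the corresponding constant of \citet{locatello} is at least $n^2/(2\ln N)$ under every sampling distribution (Lemma~\ref{lem:compare}).
\item We determine the best constant of a gradient-free $O(1/t^2)$ rate for each individual atom set, up to powers of $\ln n$ (Theorem~\ref{thm:optimal}).
\item For every finite dictionary, we show that the rate is tight up to a factor $\ln N$ over a whole range of query budgets, and that gradients can improve its constant by at most $O(\ln^3N)$ as long as the iterates stay sparse (Theorem~\ref{thm:finitelower}).
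\end{itemize}

\paragraph{Related Work:}
Randomized CD was accelerated by \citet{nesterov}, and Euclidean random search by \citet{spokoiny}. The semi-greedy method of \citet{lu} is the coordinate case of accelerated MP. With full gradients and updates that need not be sparse, non-Euclidean accelerated rates are given by \citet{song} and, in affine invariant form, by \citet{daspremont}.

The closest gradient-free result is that of \citet{dvurechensky}. They combine a step along a random direction with an $\ell_1$ mirror step, within the linear coupling scheme of \citet{allenzhu}, and so obtain a query count sublinear in $n$. We follow this plan. Their analysis treats $\ell_1$ and $\ell_2$ distances and measures smoothness in the Euclidean norm. To handle arbitrary atoms we smooth the support function with Gaussian noise. This device, and the bound on the trace of its Hessian, come from online learning \citep{abernethy}. Batches of perturbed linear minimizations were used to accelerate Frank-Wolfe by \citet{dubois}. Sampling from an optimal design is familiar from linear bandits \citep{bubeck}.

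Euclidean lower bounds for exact function values were recently proved by \citet{wu} and \citet{dorn}. The latter, and \citet{loginov}, carry such bounds to other norms through linear images that contain a ball. We use the same reduction, and our contribution is to show that every atom set has an image that nearly matches our upper bound. Our bound for small budgets adapts the testing approach to adaptive sensing of \citet{arias}.

\paragraph{Notation:}
We identify $\lin(\cA)$ with $\R^n$. The atomic norm $\|\cdot\|_\cA$ has unit ball $\conv(\cA)$, and its dual is $\|d\|_*=\max_{z\in\cA}\ip dz$. The linear minimization oracle $\lmo(d)$ returns a minimizer of $\ip dz$ over $z\in\cA$. We write $\|x\|_P^2=\ip x{Px}$, $B_2^m$ for the Euclidean unit ball of $\R^m$, and $\gamma$ for a standard Gaussian vector. The letters $c,C$ denote positive absolute constants. Throughout, $f$ is convex and differentiable, has a minimizer $x^\star$, and satisfies
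\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac{L_\cA}{2}\|y-x\|_\cA^2\qquad\text{for all }x,y\,.
\end{equation}
If the atoms have unit Euclidean norm and $f$ is $L_2$-smooth in that norm, one can take $L_\cA\le L_2$.

\section{Revisiting Accelerated Matching Pursuit}
We first recall the known rates, for atoms of unit Euclidean norm. Let $\cZ$ be a distribution on $\cA$ whose second moment $\Sigma=\E[zz^\top]$ is invertible. Put $P=\Sigma^{-1}$, $M=\E[\|z\|_P^2\,zz^\top]$ and
\[
\nu=\max_{d\ne0}\frac{\ip d{Md}}{\|d\|_*^2}\,,\qquad
\nu'=\max_{d\ne0}\frac{\ip d{Md}}{\ip d{\Sigma d}}\,,\qquad
\rho=\max_{z\in\cA}\|z\|_P\,.
\]
For $\|x^\star-x_0\|_\cA\le R$, Theorem~8 of \citet{locatello} gives for accelerated MP
\begin{equation}\label{eq:old}
\E f(x_t)-f(x^\star)\le\frac{2L_2\,\nu\,\|x^\star-x_0\|_P^2}{t(t+1)}\le\frac{2L_2\,\nu\rho^2R^2}{t(t+1)}\,.
\end{equation}
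The second inequality is an equality for some $x^\star-x_0\in R\cA$. Their Theorem~9 is the same bound for accelerated RP, with $\nu'\ge\nu$ in place of $\nu$.

Both proofs charge the noise of a sampled gradient to a quadratic model. Such a model cannot distinguish $\conv(\cA)$ from an ellipsoid containing it, which may be far larger. We will use a model built from $\cA$ itself.

\subsection{Affine Invariant Algorithm}
\begin{definition}\label{def:width}
A positive definite matrix $\Sigma$ is \emph{admissible} if $\ip d{\Sigma d}\le\|d\|_*^2$ for all $d$. Its \emph{width} is
\[
\kappa(\Sigma):=\E\,\|\Sigma^{-1/2}\gamma\|_*\,.
\]
Every invertible second moment of a distribution on $\cA$ is admissible, and $\kappa_\cA$ denotes the least width of such a second moment.
\end{definition}
The minimum is attained, because the second moments form the compact set $\conv\{zz^\top:z\in\cA\}$ and the width is continuous and tends to infinity near singular matrices. A convenient choice is provided by the theorem of \citet{kiefer}: some distribution on $\cA$ satisfies $\|z\|_P^2\le n$ for all $z\in\cA$. We call it the \emph{D-optimal design}.

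\begin{lemma}\label{lem:width}
Every admissible $\Sigma$ has $\kappa(\Sigma)^2\ge\max\{n-1,2/\pi\}$. The D-optimal design has $\kappa(\Sigma)^2\le n^2$, and $\kappa(\Sigma)^2\le2n\ln N$ if $|\cA|=N$. For the unit rank-one $k\times k$ matrices, $\kappa_\cA^2\le4k^3=4n^{3/2}$.
\end{lemma}

Algorithm~\ref{alg} has two versions. The \emph{steepest} version accepts any admissible $\Sigma$. In the \emph{random} version, $\Sigma$ is the second moment of the sampling distribution $\cZ$. In both, $P=\Sigma^{-1}$, $\kappa=\kappa(\Sigma)$, and slopes are measured by
\[
D_t(w):=\frac{f(y_t+h_tw)-f(y_t)}{h_t}\,,\qquad h_t:=\frac{R}{(n+1)(t+1)^3}\,.
\]

\begin{algorithm}[h]
\caption{Affine Invariant Accelerated Pursuit}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{init} $x_0$, $G_0:=0$, $\sigma:=8L_\cA R\kappa$, batch sizes $b_t\ge1$
\STATE \textbf{for} $t=1,\dots,T$
\STATE \quad $v_t:=x_0+\frac R{b_t}\sum_{i=1}^{b_t}\lmo(G_{t-1}+\sigma\zeta_{t,i})$, with independent $\zeta_{t,i}\sim\cN(0,P)$
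\STATE \quad $y_t:=(1-\tau_t)x_{t-1}+\tau_tv_t$, where $\tau_t:=2/(t+1)$
\STATE \quad Sample $z_t\sim\cZ$ (random), or find $z_t:=\lmo(\nabla f(y_t))$ (steepest)
\STATE \quad $x_t:=y_t-D_t(z_t)\,z_t/L_\cA$
\STATE \quad Sample $\xi_t\sim\cN(0,\Sigma)$ and set $G_t:=G_{t-1}+t\,D_t(\xi_t)\,P\xi_t$
\STATE \textbf{end for}
\end{algorithmic}
\end{algorithm}

The random version evaluates $f$ three times per iteration and uses no other information about it. The Gaussian probe $\xi_t$ is never added to the iterates, which move only by atoms.

\paragraph{Note.}
By affine invariance we mean invariance under invertible affine maps of $\lin(\cA)$. If such a map has linear part $U$, then $\cA$ and $\xi_t$ are mapped by $U$, the vectors $G_t$ and $\zeta_{t,i}$ by $U^{-\top}$, and $\Sigma$ becomes $U\Sigma U^\top$. The numbers $L_\cA$, $R$, $\kappa$ and all measured slopes stay the same, so the new iterates are the images of the old ones. Proofs are given in the appendix.

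\subsection{New Affine Invariant Accelerated Rate}
\begin{theorem}\label{thm:main}
Let $\cA$ be compact and symmetric, and let $\|x^\star-x_0\|_\cA\le R$. Both versions of Algorithm~\ref{alg} satisfy, for every $T\ge1$,
\[
\E f(x_T)-f(x^\star)\le\frac{18L_\cA R^2}{T(T+1)}\Big(\kappa^2+\sum_{t=1}^T\frac1{b_t}\Big)\,.
\]
In particular, with $b_t=\lceil T/\kappa^2\rceil$, the vector $x_T-x_0$ is a linear combination of at most $2T$ atoms and
\[
\E f(x_T)-f(x^\star)\le\frac{36\,\kappa^2L_\cA R^2}{T(T+1)}\,.
\]
\end{theorem}

\paragraph{Discussion.}
Line~3 samples the gradient of the model $\Phi(G)=R\,\E\|G+\sigma\zeta\|_*$. A Gaussian probe perturbs this model only through the trace of its Hessian, and that trace is bounded by the width. This is why no smooth prox function for the atomic norm is required.

Line~3 needs one LMO call per iteration if $T\le\kappa^2$, and at most $T+T^2/\kappa^2$ calls in total for any $T$. These calls do not involve $f$. The matrix $\Sigma$ and its width are computed once for the atom set. If $R$ is unknown and an accuracy $\varepsilon$ is prescribed, run the method with $R=2^j\sqrt{\varepsilon/L_\cA}$ and $T=\lceil6\kappa2^j\rceil$ for $j=0,1,\dots$, and keep the best output. Its expected error is at most $\varepsilon$ after $O(\kappa+\kappa\|x^\star-x_0\|_\cA\sqrt{L_\cA/\varepsilon})$ iterations.

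When the atoms are listed explicitly, the batches can be avoided by using exponential weights.

\begin{theorem}\label{thm:finite}
Let $|\cA|=N$ and $\|x^\star-x_0\|_\cA\le R$. Run the random version with the D-optimal design, and replace line~3 as follows. Let $p_t(z)\propto\exp\big(-\ip{G_{t-1}}z/(8nL_\cA R)\big)$ on $\cA$, and set $v_t=x_0+Ra_t$, where $a_t$ is one draw from $p_t$ if $t\le n$ and the mean of $p_t$ if $t>n$. Then for all $t\ge1$, the vector $x_t-x_0$ is a linear combination of at most $2t$ atoms and
\[
\E f(x_t)-f(x^\star)\le\frac{44\,n\ln N\;L_\cA R^2}{t(t+1)}\,.
\]
\end{theorem}
An iteration now costs three function values and $O(nN)$ arithmetic operations, the order of one exhaustive LMO call. No incoherence of the atoms is assumed.

\paragraph{Relation to Previous Accelerated Rates.}
The next lemma compares our constants with the one in \eqref{eq:old}.
\begin{lemma}\label{lem:compare}
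Let the atoms have unit Euclidean norm, and let $\cZ$ have an invertible second moment $\Sigma$. Then:
\begin{itemize}
\item[(i)] $M/\nu$ is admissible and $\kappa(M/\nu)^2\le\nu\rho^2$;
\item[(ii)] $\kappa(\Sigma)^2\le\nu'\rho^2$;
\item[(iii)] if $|\cA|=N$, then $\nu\rho^2\ge n^2/(4\ln N)$.
\end{itemize}
\end{lemma}
By (i) and (ii), the steepest and random versions recover the right-hand side of \eqref{eq:old} for MP and RP respectively, up to an absolute constant and with $L_\cA$ in place of $L_2$. By (iii), the gradient-free rate of Theorem~\ref{thm:finite} is smaller than the gradient-based rate \eqref{eq:old} by a factor of at least
\[
\frac{n}{88\ln^2N}\cdot\frac{L_2}{L_\cA}\,,
\]
whichever distribution is used in \eqref{eq:old}. These comparisons are between worst cases over the atomic ball. For a particular $x^\star$ spread over many atoms, the middle term of \eqref{eq:old} may be smaller than our bound.

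\paragraph{Relation to Coordinate Descent.}
For $\cA=\{\pm e_i\}$, write $L_1=L_\cA$, so that $L_1\le L_2\le nL_1$ for the best constants. The factor in front of $R^2/t^2$ is of order
\[
n\ln n\;L_1\,,\qquad n\ln^2n\;L_2\,,\qquad n^2L_2
\]
in Theorem~\ref{thm:finite}, in the $\ell_1$ method of \citet{dvurechensky}, and in \eqref{eq:old} with uniform sampling, respectively. Probes other than atoms are necessary for this: with partial derivatives alone, finding the minimizer of $\frac12\|x-e_i\|_2^2$ for unknown $i$ takes $\Omega(n)$ queries.

\section{Optimality of the Accelerated Rate}
By scaling and translation, let $L_\cA=R=1$ and $x_0=0$. Call $f$ an \emph{instance} if it is convex, satisfies \eqref{eq:smooth}, and has a minimizer in $\conv(\cA)$. Consider all randomized methods that know $\cA$, query $q$ exact values of $f$ at adaptively chosen points of $\R^n$, and output any point $\hat x$. Define
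\[
\cE_q(\cA):=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \E f(\hat x)-f(x^\star)\,.
\]

\subsection{From Atoms to Euclidean Balls}
The width $\kappa_\cA$ is a minimum over sampling distributions. Its optimality condition produces a Euclidean structure in which the problem is hard.

\begin{lemma}\label{lem:ball}
For every compact symmetric $\cA$ spanning $\R^n$, there are $m\ge1$, $r>0$ and a linear map $S:\R^n\to\R^m$ with
\[
rB_2^m\subseteq S\conv(\cA)\subseteq B_2^m\qquad\text{and}\qquad mr\ge\frac{c\,\kappa_\cA}{(1+\ln n)^{5/2}}\,.
\]
\end{lemma}

\begin{theorem}\label{thm:optimal}
For every compact symmetric $\cA$ spanning $\R^n$,
\[
\frac{c\,\kappa_\cA^2}{(1+\ln n)^5}\ \le\ \sup_{q\ge0}\,(q+1)^2\,\cE_q(\cA)\ \le\ C\kappa_\cA^2\,.
\]
\end{theorem}

\paragraph{Discussion.}
The middle term is the best constant of a gradient-free $O(1/q^2)$ rate on $\cA$. So there is no atom set on which a specially designed method improves the constant of Algorithm~\ref{alg} by more than logarithmic factors. Since $\kappa_\cA^2\ge n-1$, no family of atom sets of growing dimension admits a dimension-free rate of this form. The lower bound is proved at the budget $q=\lfloor m/2\rfloor$, and we do not claim it for every $q$.

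\subsection{Finite Dictionaries}
For finite dictionaries we can say more.
\begin{theorem}\label{thm:finitelower}
Let $\cA$ be any symmetric set of $N$ atoms spanning $\R^n$.
\begin{itemize}
\item[(i)] For every $q$ with $\max\{\sqrt n,\ln N\}\le q\le n/2$,
\[
\frac{c\,n}{q^2}\le\cE_q(\cA)\le\frac{C\,n\ln N}{q^2}\,.
\]
\item[(ii)] There is an instance on which every linear combination of at most $n/(12\ln N)$ atoms has error at least $1/(4n)$.
\end{itemize}
\end{theorem}

\paragraph{Discussion.}
In the range of (i), the minimax error is the same for all dictionaries up to a factor $\ln N$, regardless of their geometry. Part (ii) applies to any method whose $t$-th iterate uses at most $2t$ atoms, such as the accelerated MP of \citet{locatello}. At $t=\lfloor n/(24\ln N)\rfloor$ its error is at least $cn/((t+1)^2\ln^2N)$. Thus even complete knowledge of $f$ improves the constant of Theorem~\ref{thm:finite} by at most $O(\ln^3N)$.

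\section{Conclusions}
We gave an affine invariant accelerated rate for matching and random pursuit, and showed that its constant is nearly optimal among gradient-free methods on every atom set. On dictionaries of polynomial size, the dependence on the dimension drops from nearly quadratic to nearly linear, and function values suffice to achieve this. It remains open whether the logarithmic gaps can be closed, and whether one LMO call per iteration is enough for infinite atom sets when $T>\kappa^2$.

\appendix
\section{Accelerated Rates}
We write $L=L_\cA$ and use affine invariance to choose coordinates with $x_0=0$ and $\Sigma=I$. Admissibility then gives
\begin{equation}\label{eq:norms}
\|d\|_2\le\|d\|_*\,,\qquad\|x\|_\cA\le\|x\|_2\,,\qquad\kappa=\E\|\gamma\|_*\,.
\end{equation}
The norm $\|\cdot\|_*$ is differentiable almost everywhere. Its gradient $a(d)$ is the unique atom maximizing $\ip dz$, and $a(d)=-\lmo(d)$ by symmetry.

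\subsection{Bounds on the Width}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:width}}]
By \eqref{eq:norms}, $\kappa\ge\E\|\gamma\|_2\ge\sqrt{2/\pi}$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\|\gamma\|_2\le1$, so $(\E\|\gamma\|_2)^2\ge n-1$. For the D-optimal design, all atoms satisfy $\|z\|_2\le\sqrt n$. Hence $\kappa\le\sqrt n\,\E\|\gamma\|_2\le n$, and the usual bound on a maximum of $N$ Gaussians gives $\kappa\le\sqrt{2n\ln N}$. For rank-one matrices, sample $e_ie_j^\top$ uniformly. In the original coordinates $\Sigma=I/k^2$, so the width is $k$ times the expected operator norm of a $k\times k$ Gaussian matrix, which is at most $2\sqrt k$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:compare}}]
The formulas defining $\nu,\nu',\rho$ are unchanged by our choice of coordinates. Now $M=\E[\|z\|_2^2zz^\top]\succ0$ and $\|d\|_*\le\rho\|d\|_2$.

(i) Admissibility is the definition of $\nu$. By Cauchy-Schwarz,
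\[
\tr M^{-1}=\E\ip z{M^{-1}z}\le\big(\E\,\|z\|_2^2\|M^{-1}z\|_2^2\big)^{1/2}=(\tr M^{-1})^{1/2}\,.
\]
So $\tr M^{-1}\le1$, and $\kappa(M/\nu)^2\le\nu\rho^2\,\E\|M^{-1/2}\gamma\|_2^2\le\nu\rho^2$.

(ii) We have $\tr M=\E\|z\|_2^4\ge n^2$. Thus $\nu'\ge n$, while $\kappa^2\le n\rho^2$.

(iii) Each atom satisfies $\E\exp(\ip\gamma z^2/(4\rho^2))\le\sqrt2$. Summing over the $N/2$ pairs $\pm z$ and using Jensen's inequality gives $\E\|\gamma\|_*^2\le4\rho^2\ln N$. Therefore $n^2\le\E\ip\gamma{M\gamma}\le4\nu\rho^2\ln N$.
\end{proof}

\subsection{Proof of Convergence}
\begin{lemma}[Cost of one probe]\label{lem:probe}
Let $\Phi$ be convex and $C^2$, with $\tr\nabla^2\Phi\le\Lambda$ everywhere. For all $G,g\in\R^n$,
\[
\E\,\Phi\big(G+\ip g\gamma\gamma\big)\le\Phi(G)+\ip{\nabla\Phi(G)}g+2\Lambda\|g\|_2^2\,.
\]
\end{lemma}
\begin{proof}
Assume $g\ne0$, and note that $0\preceq\nabla^2\Phi\preceq\Lambda I$. Let $\Pi$ be the orthogonal projection onto $g^\perp$ and let $\chi=\ip g\gamma/\|g\|_2$. Then $\chi$ is standard normal and independent of $\Pi\gamma$, and
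\[
\ip g\gamma\gamma=\chi^2g+\chi\|g\|_2\,\Pi\gamma\,.
\]
For any $G'$, Gaussian integration by parts gives
\[
\tfrac{d}{ds}\E\,\Phi(G'+\sqrt s\,\Pi\gamma)=\tfrac12\E\tr\big(\Pi\,\nabla^2\Phi(G'+\sqrt s\,\Pi\gamma)\big)\le\Lambda/2\,.
\]
Conditionally on $\chi$, the expectation in the lemma is therefore at most
\[
\Phi(G+\chi^2g)+\tfrac\Lambda2\chi^2\|g\|_2^2\le\Phi(G)+\chi^2\ip{\nabla\Phi(G)}g+\tfrac\Lambda2(\chi^4+\chi^2)\|g\|_2^2\,.
\]
Finally, $\E\chi^2=1$ and $\E\chi^4=3$.
\end{proof}

We call a convex $C^2$ function $\Phi$ a \emph{model} if $\Phi\ge R\|\cdot\|_*$, if $\tr\nabla^2\Phi\le1/(8L)$, and if for each $G$ the vector $-\nabla\Phi(G)/R$ is the mean of a distribution $p_G$ on $\cA$.

\begin{lemma}[Rate for a general model]\label{lem:model}
Let $\Phi$ be a model. In line~3, let $v_t/R$ be the average of $b_t$ independent draws from $p_{G_{t-1}}$, where $b_t=\infty$ stands for the exact mean. Then
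\[
\frac{T(T+1)}2\big(\E f(x_T)-f(x^\star)\big)\le\Phi(0)+LR^2\kappa^2+8LR^2\sum_{t=1}^T\frac1{b_t}\,.
\]
\end{lemma}
\begin{proof}
Put $\beta_t=t(t+1)/2$, $g_t=\nabla f(y_t)$, $\bar v_t=-\nabla\Phi(G_{t-1})$ and $\psi(G)=\Phi(G)+\ip G{x^\star}$. The function $\psi$ is nonnegative, and it is $2R$-Lipschitz for $\|\cdot\|_*$. We track
\[
\Psi_t=\beta_t\big(f(x_t)-f(x^\star)\big)+\psi(G_t)\,,\qquad\Psi_0=\Phi(0)\,.
\]
Let $\E_t$ be the expectation conditioned on everything up to and including $y_t$. By convexity and \eqref{eq:smooth},
\begin{equation}\label{eq:fd}
|D_t(w)-\ip{g_t}w|\le Lh_t\|w\|_\cA^2/2\,.
\end{equation}

\emph{Descent step.} Since $\|z_t\|_\cA\le1$, inequality \eqref{eq:smooth} gives
\[
f(x_t)\le f(y_t)-\frac{\ip{g_t}{z_t}^2}{2L}+\frac{(D_t(z_t)-\ip{g_t}{z_t})^2}{2L}\,.
\]
The quantity $\E_t\ip{g_t}{z_t}^2$ equals $\|g_t\|_2^2$ in the random version, and $\|g_t\|_*^2\ge\|g_t\|_2^2$ in the steepest one. Hence
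\begin{equation}\label{eq:descent}
\E_tf(x_t)\le f(y_t)-\frac{\|g_t\|_2^2}{2L}+\frac{Lh_t^2}8\,.
\end{equation}

\emph{Model step.} Polar coordinates give $\E\|\gamma\|_2^2\|\gamma\|_*=(n+1)\kappa$, because $\E\|\gamma\|_2^3=(n+1)\E\|\gamma\|_2$. By \eqref{eq:norms} and \eqref{eq:fd}, replacing $D_t(\xi_t)$ with $\ip{g_t}{\xi_t}$ thus changes $\E_t\psi(G_t)$ by at most $tRLh_t(n+1)\kappa$. Lemma~\ref{lem:probe}, applied to $\psi$ and $tg_t$, yields
\begin{equation}\label{eq:modelstep}
\E_t\psi(G_t)\le\psi(G_{t-1})+t\ip{g_t}{x^\star-\bar v_t}+\frac{t^2\|g_t\|_2^2}{4L}+tRLh_t(n+1)\kappa\,.
\end{equation}

\emph{Coupling.} We have $\beta_t=\beta_{t-1}+t$ and $\beta_ty_t=\beta_{t-1}x_{t-1}+tv_t$. By convexity,
\begin{equation}\label{eq:coupling}
\beta_t\big(f(y_t)-f(x^\star)\big)-\beta_{t-1}\big(f(x_{t-1})-f(x^\star)\big)\le t\ip{g_t}{v_t-x^\star}\,.
\end{equation}
Add $\beta_t$ times \eqref{eq:descent} to \eqref{eq:modelstep} and \eqref{eq:coupling}. The coefficient of $\|g_t\|_2^2$ is negative, and inserting $h_t$ gives
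\begin{equation}\label{eq:onestep}
\E_t\Psi_t\le\Psi_{t-1}+t\ip{g_t}{v_t-\bar v_t}+LR^2\Big(\frac\kappa{(t+1)^2}+\frac1{64(t+1)^4}\Big)\,.
\end{equation}

\emph{Sampling error.} The inner product in \eqref{eq:onestep} vanishes if $b_t=\infty$. Otherwise, condition on the first $t-1$ iterations and write $v_t-\bar v_t=b_t^{-1}\sum_iw_i$. Here the $w_i$ are independent and centered, with $\|w_i\|_\cA\le2R$. The point $y^{(i)}=y_t-\tau_tw_i/b_t$ is independent of $w_i$. Adding two copies of \eqref{eq:smooth} shows that $\ip{\nabla f(y)-\nabla f(y')}{y-y'}\le L\|y-y'\|_\cA^2$, so
\[
\E\ip{g_t}{w_i}=\E\ip{\nabla f(y_t)-\nabla f(y^{(i)})}{w_i}\le4LR^2\tau_t/b_t\,.
\]
Since $t\tau_t\le2$, we get $t\,\E\ip{g_t}{v_t-\bar v_t}\le8LR^2/b_t$.

Now sum \eqref{eq:onestep} over $t$ in expectation. The last terms add up to at most $LR^2(0.65\kappa+0.01)\le LR^2\kappa^2$, as $\kappa\ge\sqrt{2/\pi}$. The claim follows from $\psi\ge0$.
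\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\Phi(G)=R\,\E\|G+\sigma\gamma\|_*$. This function is convex and smooth, and $\Phi\ge R\|\cdot\|_*$ by Jensen's inequality. Its derivatives are
\[
\nabla\Phi(G)=R\,\E\,a(G+\sigma\gamma)\,,\qquad\nabla^2\Phi(G)=\frac R\sigma\,\E\big[a(G+\sigma\gamma)\gamma^\top\big]\,,
\]
where the second formula follows by differentiating the Gaussian density. Every atom $z$ has $\ip z\gamma\le\|\gamma\|_*$, so $\tr\nabla^2\Phi\le R\kappa/\sigma=1/(8L)$. Thus $\Phi$ is a model, with $p_G$ the law of $\lmo(G+\sigma\gamma)$. As $\Phi(0)=8LR^2\kappa^2$, Lemma~\ref{lem:model} gives both rates.

If $T\le\kappa^2$, then $b_t=1$ and each iteration introduces at most two atoms. Otherwise $T>\kappa^2\ge n-1$, and every vector is a combination of $n\le T$ atoms.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finite}}]
Let $\eta=1/(8nLR)$ and $\Phi(G)=\frac R\eta\ln\sum_{z\in\cA}e^{-\eta\ip Gz}$. By symmetry, $\Phi\ge R\|\cdot\|_*$. For $p_G(z)\propto e^{-\eta\ip Gz}$, the gradient of $\Phi$ is $-R$ times the mean of $p_G$, and the Hessian is $R\eta$ times its covariance. Since $\|z\|_2^2\le n$, the trace is at most $1/(8L)$, so $\Phi$ is a model. By Lemma~\ref{lem:width} and $N\ge2$, the right-hand side in Lemma~\ref{lem:model} is at most
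\[
LR^2(8n\ln N+2n\ln N+8n)\le22\,LR^2n\ln N\,.
\]
Each of the first $n$ iterations introduces at most two atoms, and afterwards $n$ atoms suffice.
\end{proof}

\section{Lower Bounds}
\subsection{General Atom Sets}
We use two classical results. Let $\|\cdot\|$ be a norm on a $k$-dimensional Euclidean space, with dual norm $\|\cdot\|_\circ$. There are absolute constants $C_1,C_2$ such that:
\begin{itemize}
\item[(F1)] Some positive definite $U$ satisfies $\E\|U\gamma\|\cdot\E\|U^{-1}\gamma\|_\circ\le C_1k(1+\ln k)$. This is the $\ell$-position of \citet{figiel} with Pisier's bound on the $K$-convexity constant; see \citet[Chapters 2 and 3]{pisier}. Positive definiteness is obtained by polar decomposition.
\item[(F2)] On some subspace of dimension at least $k/2$, we have $\|d\|_2\le C_2k^{-1/2}\,\E\|\gamma\|_\circ\,\|d\|$. This is the low $M^*$ estimate \citep{pajor}.
\end{itemize}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ball}}]
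Write $\kappa=\kappa_\cA$ and $\ell=1+\ln n$. Choose coordinates in which an optimal second moment is $I$.

\emph{Optimality condition.} We use a first variation, in the spirit of \citet{giannopoulos}. The matrix $H=\E[a(\gamma)\gamma^\top]$ is the Hessian at $0$ of the convex function $G\mapsto\E\|G+\gamma\|_*$. It is therefore symmetric positive semidefinite, and $\tr H=\kappa$. For $z\in\cA$, the matrix $\Sigma_\epsilon=(1-\epsilon)I+\epsilon zz^\top$ is also a second moment, and $\Sigma_\epsilon^{-1/2}=I+\frac\epsilon2(I-zz^\top)+O(\epsilon^2)$. By minimality and dominated convergence,
\begin{equation}\label{eq:kkt}
0\le\tfrac{d}{d\epsilon}\kappa(\Sigma_\epsilon)\big|_{\epsilon=0+}=\tfrac12\big(\kappa-\ip z{Hz}\big)\,.
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$. Since $\sum_{k\le n}1/k\le\ell$, some $k$ has $k\lambda_k\ge\kappa/\ell$. Put $\lambda=\lambda_k$ and let $V$ be the span of the first $k$ eigenvectors. Writing $\Pi_V$ for the orthogonal projection, \eqref{eq:kkt} gives
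\begin{equation}\label{eq:outer}
\|\Pi_Vz\|_2^2\le\kappa/\lambda\qquad\text{for all }z\in\cA\,.
\end{equation}

\emph{Choice of a subspace.} Apply (F1) to $\|\cdot\|_*$ restricted to $V$, and scale $U$ so that $\E\|U^{-1}\Pi_V\gamma\|_\circ=1$. Since $a(\gamma)$ is an atom,
\[
C_1k\ell\ge\E\|U\Pi_V\gamma\|_*\ge\E\ip{a(\gamma)}{U\Pi_V\gamma}=\tr(U\Pi_VH)\ge\lambda\tr U\,.
\]
So at least $k/2$ eigenvalues of $U$ are at most $u_0:=2C_1\ell/\lambda$. Let $V'\subseteq V$ be the span of their eigenvectors. On $V$ we have $\Pi_{V'}\preceq u_0^2U^{-2}$. The expected norm of a centered Gaussian is monotone in its covariance, so $\E\|\Pi_{V'}\gamma\|_\circ\le u_0$. The dual norm of $(V',\|\cdot\|_*)$ is at most $\|\cdot\|_\circ$. Hence (F2) gives a subspace $W\subseteq V'$ of dimension $m\ge k/4$ with
\begin{equation}\label{eq:inner}
\|d\|_*\ge\frac{\sqrt{k/2}}{C_2u_0}\,\|d\|_2\qquad\text{for all }d\in W\,.
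\end{equation}

\emph{The map.} Identify $W$ with $\R^m$ and let $S=\sqrt{\lambda/\kappa}\;\Pi_W$. By \eqref{eq:outer}, $S\conv(\cA)\subseteq B_2^m$. The support function of $S\conv(\cA)$ at $d\in W$ is $\sqrt{\lambda/\kappa}\,\|d\|_*$. By \eqref{eq:inner}, this set contains $rB_2^m$ for $r=\sqrt{k\lambda/(2\kappa)}/(C_2u_0)$. Finally,
\[
mr\ge\frac{c\,(k\lambda)^{3/2}}{\ell\sqrt\kappa}\ge\frac{c\,\kappa}{\ell^{5/2}}\,.\qedhere
\]
\end{proof}

In the next proofs the objective depends on a random vector $\theta$, so it suffices to bound the average error of deterministic methods. Each function value will be a known function of one linear measurement $\ip\theta w$, and we reveal that measurement. By Gram-Schmidt, and by adding measurements if necessary, we may assume that the adaptively chosen directions $w$ are orthonormal.

\begin{lemma}[Quadratic instances]\label{lem:quadratic}
If $S$ is linear and $rB_2^m\subseteq S\conv(\cA)\subseteq B_2^m$, then $\cE_q(\cA)\ge r^2/4$ for all $q\le m/2$.
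\end{lemma}
\begin{proof}
Let $\theta$ be uniform on the sphere of radius $r$ in $\R^m$, and let $f(x)=\frac12\|Sx-\theta\|_2^2$. The two inclusions show that $f$ is an instance with minimum $0$. Its value at $x$ is determined by $\ip\theta{Sx}$. By induction, given $j$ measurements, the unmeasured component of $\theta$ is uniform on a centered sphere in the remaining $m-j$ dimensions. The next measurement multiplies its expected squared norm by $(m-j-1)/(m-j)$. After $q$ measurements, this component has conditional mean zero and expected squared norm $r^2(1-q/m)\ge r^2/2$. Thus $\E f(\hat x)\ge r^2/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:optimal}}]
Take $S$ from Lemma~\ref{lem:ball} and $q=\lfloor m/2\rfloor$. Lemma~\ref{lem:quadratic} gives $(q+1)^2\cE_q(\cA)\ge(mr)^2/16$, which is the lower bound. For the upper bound with $q\ge3$, apply Theorem~\ref{thm:main} to the random version, with an optimal distribution and $T=\lfloor q/3\rfloor$. For $q\le2$, the output $0$ has error at most $1/2$, and $\kappa_\cA^2\ge2/\pi$.
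\end{proof}

\subsection{Finite Dictionaries}
Let $\cZ$ be the D-optimal design, and now choose coordinates with $\E[zz^\top]=I/n$. All atoms have $\|z\|_2\le1$, with equality $\cZ$-almost surely since $\E\|z\|_2^2=1$. Also $\|d\|_*^2\ge\|d\|_2^2/n$. Therefore
\begin{equation}\label{eq:john}
n^{-1/2}B_2^n\subseteq\conv(\cA)\subseteq B_2^n\,.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finitelower}(i)}]
The upper bound follows from Theorem~\ref{thm:finite}. For the lower bound, let $\alpha=10^{-3}$ and $p=q+1$. If $p>\alpha^{5/2}n$, then \eqref{eq:john} and Lemma~\ref{lem:quadratic} give $\cE_q(\cA)\ge1/(4n)\ge cn/q^2$. So assume $p\le\alpha^{5/2}n$, and set
\[
s=\Big\lceil\frac{p^2}{\alpha^5n}\Big\rceil\le n\,,\qquad\omega^2=\frac\alpha{sp}\,,\qquad u=\frac1s\sum_{j=1}^s\epsilon_jz_j\,,\qquad\theta=u+\omega\gamma\,.
\]
Here the $z_j\sim\cZ$, the uniform signs $\epsilon_j$ and $\gamma$ are independent. Write $Z=(z_1,\dots,z_s)$. Its Gram matrix $\Gamma$ has unit diagonal, and $\E\Gamma_{ij}^2=1/n$ for $i\neq j$.

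\emph{Step 1: measurements reveal little.} Let $\cT$ be the transcript of $p$ adaptive orthonormal measurements $\ip\theta{w_i}$. We claim that
\begin{equation}\label{eq:posterior}
\E\big\|\E[\theta\mid\cT]\big\|_2^2\le5\alpha/s\,.
\end{equation}
Fix $j$, and let $Q_+,Q_-,Q_0$ be the laws of $(Z,\cT)$ when $\epsilon_j$ is set to $1,-1,0$. Given $u$ and the earlier answers, the $i$-th answer has law $\cN(\ip u{w_i},\omega^2)$. Under $Q_0$, the atom $z_j$ is independent of the directions $w_i$. Conditioning on $Z$ and the other signs, convexity and the chain rule for relative entropy give
\[
\mathrm{KL}(Q_0\,\|\,Q_\pm)\le\sum_{i=1}^p\frac{\E_{Q_0}\ip{z_j}{w_i}^2}{2s^2\omega^2}=\frac p{2ns^2\omega^2}\le\frac{\alpha^4}2\,.
\]
Let $\mu_j=\E[\epsilon_j\mid Z,\cT]$. By Pinsker's inequality and the triangle inequality, $\E\mu_j^2\le\E|\mu_j|=\mathrm{TV}(Q_+,Q_-)\le\alpha^2$. Moreover, $\E\|\Gamma\epsilon\|_2^2=\sum_{i,j}\E\Gamma_{ij}^2\le2s$. Hence
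\[
\E\big\|\E[u\mid\cT]\big\|_2^2\le\E\big\|\E[u\mid Z,\cT]\big\|_2^2=\frac{\E\ip\mu{\Gamma\epsilon}}{s^2}\le\frac{\sqrt2\,\alpha}s\,.
\]
Given $u$, the numbers $\ip\gamma{w_i}$ are independent standard normals, and $\E[\gamma\mid u,\cT]=\sum_i\ip\gamma{w_i}w_i$. So $\E\|\E[\omega\gamma\mid\cT]\|_2^2\le\omega^2p=\alpha/s$. Since $2(\sqrt2+1)\le5$, this proves \eqref{eq:posterior}.

\emph{Step 2: the instance.} Let $\delta=1/(8s)$ and $K=\{d:\|d\|_*\le2/\sqrt s\}$. Define
\[
F(x)=\max_{d\in K}\big\{\ip dx-\tfrac12\|d\|_2^2\big\}-\ip\theta x\,,\qquad f(x)=\tfrac1{129}\,\phi\big(F(x)+\delta\big)\,,
\]
where $\phi(y)$ equals $0$ for $y\le0$, $y^2/(2\delta)$ for $0\le y\le\delta$, and $y-\delta/2$ for $y\ge\delta$. The value $f(x)$ is determined by $\ip\theta x$. Consider the event
\[
\mathcal G=\Big\{\tfrac12\le s\|u\|_2^2\le\tfrac32\,,\quad\omega|\ip\gamma u|\le\delta\,,\quad\omega\|\gamma\|_*\le\tfrac1{2\sqrt s}\Big\}\,.
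\]
The variable $s\|u\|_2^2$ has mean $1$ and variance at most $2/n$. Also $\E\,\omega^2\ip\gamma u^2\le\alpha/s^2$, and $\E\,\omega\|\gamma\|_*\le\omega\sqrt{2\ln N}\le\sqrt{2\alpha/s}$ because $\ln N\le p$. By the inequalities of Chebyshev and Markov, $\mathcal G$ fails with probability at most $8/n+64\alpha+2\sqrt{2\alpha}<1/4$, where we used $n\ge\alpha^{-5/2}$.

We check that $f$ is an instance on $\mathcal G$. There, $\|\theta\|_*\le\|u\|_2+\omega\|\gamma\|_*\le2/\sqrt s$, so $\theta\in K$. The maximizer in $F$ is the Euclidean projection $\pi(x)$ of $x$ onto $K$, and $\nabla F(x)=\pi(x)-\theta$. Thus $F$ is convex and, for $\|\cdot\|_\cA\ge\|\cdot\|_2$, it is $1$-smooth and $(4/\sqrt s)$-Lipschitz. The function $\phi$ is convex, $0\le\phi'\le1$, and $\phi'$ is $(1/\delta)$-Lipschitz. So $\phi(F+\delta)$ is convex and satisfies \eqref{eq:smooth} with constant $1+16/(s\delta)=129$. Finally,
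\[
F(u)\le\tfrac12\|u\|_2^2-\ip\theta u=-\tfrac12\|u\|_2^2-\omega\ip\gamma u\le-\delta\,.
\]
Hence $f(u)=0$, and $u\in\conv(\cA)$ is a global minimizer.

\emph{Step 3: the error.} Let $\hat x$ be the output after $q$ queries, and let $d=\pi(\hat x)$. Choose a unit vector $e$, depending only on $d$, with $d=\|d\|_2e$. On $\mathcal G$, the projection inequality gives $\ip{d-\theta}{\hat x-d}\ge0$, so
\[
F(\hat x)=\ip{d-\theta}{\hat x-d}+\tfrac12\|d\|_2^2-\ip\theta d\ge-\tfrac12\ip\theta e^2\,.
\]
Use the $p$-th measurement to reveal $\ip\theta e$. Then $\ip\theta e=\ip{\E[\theta\mid\cT]}e$, and by \eqref{eq:posterior} the event $\ip\theta e^2>\delta$ has probability at most $40\alpha$. With probability at least $1/2$, therefore, $f$ is an instance and $F(\hat x)\ge-\delta/2$, which gives $f(\hat x)\ge\delta/1032$. It follows that $\cE_q(\cA)\ge c/s$. As $q\ge\sqrt n$, we have $s\le8q^2/(\alpha^5n)$, and the bound follows.
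\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finitelower}(ii)}]
Let $k=\lfloor n/(12\ln N)\rfloor$. There are at most $N^k$ subspaces $V$ spanned by $k$ atoms, and each has $\E\exp(\|\Pi_V\gamma\|_2^2/4)\le2^{k/2}$. By Jensen's inequality,
\[
\E\max_V\|\Pi_V\gamma\|_2^2\le4\ln(N^k2^{k/2})\le6k\ln N\le\tfrac12\E\|\gamma\|_2^2\,.
\]
So some $\theta\ne0$ satisfies $\|\Pi_V\theta\|_2^2\le\frac12\|\theta\|_2^2$ for all such $V$. Scale it so that $\|\theta\|_2^2=1/n$. By \eqref{eq:john}, $f(x)=\frac12\|x-\theta\|_2^2$ is an instance with minimum $0$, and $f\ge1/(4n)$ on each $V$.
\end{proof}

\end{document}
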